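\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}

\newcommand{\PL}{\mathbf{PL}}
\newcommand{\vvee}{\mathbin{\backslash\mkern-6mu{\vee}}}
\newcommand{\bigvvee}{\mathop{\big\backslash\mkern-7mu{\textstyle\bigvee}}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Sy}{\mathsf{S}}
\newcommand{\Ass}{\mathsf{Ass}}
\newcommand{\Unit}{\mathsf{Unit}}
\newcommand{\Split}{\mathsf{Split}}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{Derivable rules can be (very) expensive in propositional team logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
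\maketitle

\begin{abstract}
Three rules can be dropped from the natural deduction systems for propositional team logic with global disjunction, because they are derivable: associativity of the local disjunction, the rule $\phi\vee\bot/\phi$, and, when intuitionistic implication is present, the Split rule. The derivations, recorded by Yang, pass through a normal form. We show that their cost cannot be avoided. In the simplified system, instances of size $n$ of the first two rules take $2^{\Theta(n)}$ steps in the worst case. With implication, each of the three rules takes $2^{2^{\Theta(n)}}$ steps. The lower bounds are unconditional, and they allow reuse of lemmas and formulas of any size. We then prove a dichotomy for the simplified system: for every sound implication-free law, either all instances have derivations with linearly many steps, or the law is as expensive as associativity. It is decidable which case holds. The lower bounds do not cover systems with associativity as a primitive rule.
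\end{abstract}

\section{Introduction}

In the {\em team semantics} of Hodges \cite{Hodges}, a formula is evaluated on a set of valuations. Dependence logic \cite{Vaananen} and inquisitive logic \cite{CR} both rest on this idea, and each has its own disjunction. The {\em local disjunction} $\phi\vee\psi$ says that the team can be split into a part satisfying $\phi$ and a part satisfying $\psi$. The {\em global disjunction} $\phi\vvee\psi$ says that the whole team satisfies one of the two formulas. The propositional logic $\PL(\vvee)$ with both disjunctions was axiomatized by Yang and V\"a\"an\"anen \cite{YV}, and its extension $\PL(\vvee,\to)$ with intuitionistic implication by Ciardelli \cite{Ciardelli}; see also \cite{CIY}.

Yang \cite{Yang} presents a simpler, folklore-based system for $\PL(\vvee)$ with full negation. We call it $\N$, and we write $\N^\to$ for its extension with the two usual rules for implication. She shows that the following rules of the earlier systems, in which $\alpha$ is classical, are derivable:
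\[
\frac{(\phi\vee\psi)\vee\chi}{\phi\vee(\psi\vee\chi)}\ \Ass\qquad
\frac{\phi\vee\bot}{\phi}\ \Unit\qquad
\frac{\alpha\to(\phi\vvee\psi)}{(\alpha\to\phi)\vvee(\alpha\to\psi)}\ \Split
\]
The first two are obtained by bringing the formulas into disjunctive normal form, and $\Split$ is obtained from $\Unit$ and a distributive law. Normal forms are large, so one may ask whether these derivations can be improved.

Other logics suggest that they can. The usual Frege and natural deduction systems for classical logic simulate each other polynomially \cite{CookReckhow}, and in intuitionistic Frege systems even admissible rules can be removed at polynomial cost \cite{MK}. Team-based logics, however, are not closed under uniform substitution. A rule may thus be derivable instance by instance without any one derivation serving all instances.

We show that this makes a large difference. The table gives the worst-case number of steps needed to derive an instance of size $n$.
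\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Rule & Instances in $\PL(\vvee)$ & Instances in $\PL(\vvee,\to)$\\
\hline
$\Split$ & & $2^{2^{\Theta(n)}}$ in $\N^\to$\\
$\Unit$ & $2^{\Theta(n)}$ in $\N$ & $2^{2^{\Theta(n)}}$ in $\N^\to$, even with $\Split$\\
$\Ass$ & $2^{\Theta(n)}$ in $\N$, even with $\Unit$ & $2^{2^{\Theta(n)}}$ in $\N^\to$, even with $\Split$ and $\Unit$\\
\hline
\end{tabular}
\end{center}
The lower bounds are proved in Section 3. The upper bounds, proved in Section 4, hold for all valid sequents. Thus, up to the constants in the exponents, a single inference of the earlier systems is as hard for the simplified system as any entailment of the same size, and the completeness proof by normal form is optimal.

In Section 5 we determine the cost of {\em every} sound implication-free law. It is noted in \cite{Yang} that the rules restricted to classical formulas extend to Harrop formulas. We prove that this extension accounts for all cheap laws. If a law has one schematic derivation using the Harrop rules, then its instances take $O(n)$ steps. Otherwise they take $2^{\Theta(n)}$ steps in the worst case, and $2^{2^{\Theta(n)}}$ steps if the substituted formulas may contain implication. The criterion is decidable, and the same dichotomy holds with $\Unit$ added to the system.

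Exponential lower bounds on proofs are known for intuitionistic logic \cite{Hrubes} and for many superintuitionistic and substructural logics \cite{Jerabek,Jalali}. They go back to lower bounds for monotone circuits. Closest in spirit to our table are the exponential gaps between linear systems with and without weakening or contraction \cite{Tabatabai}, although there the added rules change the logic. For team-based logics there are lower bounds on formula size \cite{HLSV,LV} and on the complexity of entailment \cite{Hannula}, which do not distinguish between complete systems for one logic. We know of no earlier published lower bound on the number of steps in the systems considered here.

Our proofs use no circuit complexity. They follow a familiar plan in proof complexity, that of building a nonstandard interpretation adapted to a given short derivation (see \cite{Krajicek}). The point specific to teams is that a short derivation names few ways of splitting a team, and that without associativity it cannot merge successive splits into a new one.

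\section{Preliminaries}

Formulas of $\PL(\vvee,\to)$ are given by
\[\phi::=p\mid\bot\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\phi\vvee\phi\mid\phi\to\phi.\]
Those without $\to$ form $\PL(\vvee)$. Those with neither $\to$ nor $\vvee$ are {\em classical}, and are denoted by $\alpha,\beta$. The {\em size} $|\phi|$ counts occurrences of variables, $\bot$ and connectives. A {\em team} is a set of valuations, and satisfaction is defined as follows:
\begin{itemize}
\item $t\models p$ iff $v(p)=1$ for all $v\in t$, and $t\models\bot$ iff $t=\emptyset$;
\item $t\models\neg\phi$ iff there is no $v\in t$ with $\{v\}\models\phi$;
\item $t\models\phi\wedge\psi$ iff $t\models\phi$ and $t\models\psi$;
\item $t\models\phi\vvee\psi$ iff $t\models\phi$ or $t\models\psi$;
\item $t\models\phi\vee\psi$ iff $t=r\cup s$ for some $r\models\phi$ and $s\models\psi$;
\item $t\models\phi\to\psi$ iff every $s\subseteq t$ that satisfies $\phi$ satisfies $\psi$.
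\end{itemize}
Every formula holds in the empty team and is preserved under taking subteams. In particular, $\neg\phi$ is equivalent to $\phi\to\bot$. Classical formulas are {\em flat}: $t\models\alpha$ iff $t\subseteq\|\alpha\|$, where $\|\alpha\|$ is the set of valuations making $\alpha$ true.

We write $\Gamma\Rightarrow\phi$ for the sequent with conclusion $\phi$ and finite set $\Gamma$ of open assumptions. It is {\em valid} if every team satisfying $\Gamma$ satisfies $\phi$.

\begin{defn}[\cite{Yang}]
The system $\N$ has the rules of intuitionistic natural deduction for $\bot$, $\neg$, $\wedge$ and $\vvee$, with $\vvee$ as the disjunction, and the following rules, in which $\alpha$ is classical:
\[
\frac{\Gamma,\neg\alpha\Rightarrow\bot}{\Gamma\Rightarrow\alpha}\ \mathsf{RAA}\qquad
\frac{\Gamma\Rightarrow\phi}{\Gamma\Rightarrow\phi\vee\psi}\ {\vee}\mathsf{I}\qquad
\frac{\Gamma\Rightarrow\phi\vee\psi}{\Gamma\Rightarrow\psi\vee\phi}\ \mathsf{Com}
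\]
\[
\frac{\Gamma\Rightarrow\phi\vee\psi\quad\Gamma,\phi\Rightarrow\alpha\quad\Gamma,\psi\Rightarrow\alpha}{\Gamma\Rightarrow\alpha}\ {\vee}\mathsf{E}
\]
\[
\frac{\Gamma\Rightarrow\phi\vee\psi\quad\Gamma,\phi\Rightarrow\chi}{\Gamma\Rightarrow\chi\vee\psi}\ \mathsf{Mon}\qquad
\frac{\Gamma\Rightarrow\phi\vee(\psi\vvee\chi)}{\Gamma\Rightarrow(\phi\vee\psi)\vvee(\phi\vee\chi)}\ \mathsf{Dis}
\]
The system $\N^\to$ has in addition the intuitionistic rules ${\to}\mathsf{I}$ and ${\to}\mathsf{E}$.
\end{defn}

A {\em derivation} is a sequence of sequents. Each is an axiom $\Gamma,\phi\Rightarrow\phi$, or follows by a rule from earlier sequents, to which further assumptions may be added. Its {\em length}, or number of {\em steps}, is the number of sequents. A sequent may be used many times, and the sizes of formulas are not counted. Our lower bounds therefore also hold for derivation trees and for the number of symbols. Note that $\Gamma\Rightarrow\phi$ and $\Gamma,\phi\Rightarrow\psi$ yield $\Gamma\Rightarrow\psi$ in two steps, by way of $\phi\vvee\phi$.

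For a derivation $\D$, let $A(\D)$ be the set of all $\alpha$ such that some application of ${\vee}\mathsf{E}$ or $\mathsf{Mon}$ in $\D$ has a first premise $\Gamma\Rightarrow\alpha\vee\beta$ with $\alpha\vee\beta$ classical. The length of $\D$ exceeds $|A(\D)|$, and it is $|A(\D)|$ that we shall bound from below.

\section{Frames with few splits and the cost of three rules}

\subsection{Frames}

We generalise team semantics so that a team need not have all of its splits. Other generalisations can be found in \cite{Puncochar,Quadrellaro}. Ours will be sound only for one derivation at a time.

\begin{defn}
A {\em frame} is a partially ordered set of {\em worlds}, together with a team $t_w$ for each world $w$ and a set of pairs of worlds called the {\em splits} of $w$, such that:
\begin{enumerate}[(F1)]
\item the teams $t_{w'}$ with $w'\le w$ are exactly the subteams of $t_w$;
\item if $(r,s)$ is a split of $w$, then so is $(s,r)$, and we have $r,s\le w$ and $t_w=t_r\cup t_s$;
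\item $w$ has a split $(w,s)$ with $t_s=\emptyset$;
\item if $(r,s)$ is a split of $w$ and $w'\le w$, then $w'$ has a split $(r',s')$ with $r'\le r$ and $s'\le s$.
\end{enumerate}
The frame {\em splits along} $\alpha$ if every world has a split $(r,s)$ with $t_r\models\alpha$ and $t_s\models\neg\alpha$.
\end{defn}

Forcing is defined as follows. A world $w$ forces $p$ or $\bot$ iff $t_w$ satisfies it. The connectives $\wedge$ and $\vvee$ are read as ``and'' and ``or''. We let $w\Vdash\phi\to\psi$ iff every $w'\le w$ forcing $\phi$ forces $\psi$, and we read $\neg\phi$ as $\phi\to\bot$. Finally, $w\Vdash\phi\vee\psi$ iff
\begin{itemize}
\item some split $(r,s)$ of $w$ {\em witnesses} the formula, that is, $r\Vdash\phi$ and $s\Vdash\psi$; or
\item $\phi\vee\psi$ is classical and $t_w\models\phi\vee\psi$.
\end{itemize}

\begin{lem}\label{basic}
In every frame:
\begin{enumerate}[(i)]
\item If $w\Vdash\phi$ and $w'\le w$, then $w'\Vdash\phi$. If $t_w=\emptyset$, then $w$ forces every formula.
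\item If $\phi$ is a negation, or every subformula $\psi\vee\chi$ of $\phi$ is classical, then $w\Vdash\phi$ iff $t_w\models\phi$.
\end{enumerate}
\end{lem}
\begin{proof}
Both claims in (i) follow by induction on $\phi$. For $\vee$, the first uses (F4) and the second (F3).

For (ii), suppose first that all local disjunctions in $\phi$ are classical. We argue by induction, using (F1) for $\to$ and $\neg$. If a split witnesses $\alpha\vee\beta$ at $w$, then $t_w\models\alpha\vee\beta$ by (F2) and the induction hypothesis. The converse direction holds by definition.

Next, forcing agrees with satisfaction for all formulas at worlds with $|t_w|\le1$. The induction is the same, except that if $t_w\models\psi\vee\chi$, then $t_w$ satisfies one disjunct, and (F3) and (F2) provide a witness. By (i) and (F1), $w\Vdash\neg\psi$ iff no $w'\le w$ with $|t_{w'}|=1$ forces $\psi$. This gives the claim for negations.
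\qed\end{proof}

The rules $\Split$ and $\Unit$ require two further conditions:
\begin{description}
\item[(S)] For all $w$ and classical $\alpha$, there is a greatest $w'\le w$ with $t_{w'}\models\alpha$.
\item[(U)] If $(r,s)$ is a split of $w$ and $t_s=\emptyset$, then $r=w$.
\end{description}

\begin{lem}\label{sound}
Let $\D$ be a derivation of $\Gamma\Rightarrow\phi$ in $\N^\to$, and take a frame that splits along every member of $A(\D)$. Then every world forcing $\Gamma$ forces $\phi$. The derivation may also use $\Split$ if the frame satisfies (S), and $\Unit$ if it satisfies (U).
\end{lem}
\begin{proof}
We proceed by induction along $\D$. The intuitionistic rules are sound by Lemma \ref{basic}(i), as in Kripke semantics. For the other rules, let $w$ force the open assumptions $\Gamma$.

For $\mathsf{RAA}$, suppose that some $v\in t_w$ falsifies $\alpha$. A world below $w$ with team $\{v\}$ forces $\Gamma$ and $\neg\alpha$, hence $\bot$, which is impossible. So $w\Vdash\alpha$ by Lemma \ref{basic}(ii). The rules ${\vee}\mathsf{I}$ and $\mathsf{Com}$ are sound by (F3) and (F2). The premise of $\mathsf{Dis}$ is not classical, so it has a witness, which also witnesses one disjunct of the conclusion.

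Consider an application of ${\vee}\mathsf{E}$ or $\mathsf{Mon}$ in $\D$, with $w\Vdash\phi\vee\psi$. This formula has a witness $(r,s)$ even if it is classical, for then $\phi\in A(\D)$ and a split along $\phi$ will do. Both $r$ and $s$ force $\Gamma$. For $\mathsf{Mon}$ we get $r\Vdash\chi$, so $w\Vdash\chi\vee\psi$. For ${\vee}\mathsf{E}$ we get $t_r\models\alpha$ and $t_s\models\alpha$, so $t_w\models\alpha$ by flatness.

For $\Split$, the world $w'$ given by (S) forces $\phi$ or $\psi$. Accordingly, $w$ forces $\alpha\to\phi$ or $\alpha\to\psi$. For $\Unit$, use Lemma \ref{basic}(ii) if $\phi$ is classical, and apply (U) to a witness otherwise.
\qed\end{proof}

\subsection{The three lower bounds}\label{sec:three}

We treat the two languages together. Fix $n\ge1$, and call the restriction of a valuation to $p_1,\dots,p_n$ its {\em position}. We choose a set $P$ of positions and, for each further variable $q$, a formula $\dep(q)$.
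\begin{itemize}
\item For $\PL(\vvee)$, let $P$ consist of the positions making exactly one $p_i$ true, and let
\[\dep(q)=\bigwedge_{i=1}^n\big(\neg(p_i\wedge q)\vvee\neg(p_i\wedge\neg q)\big).\]
\item For $\PL(\vvee,\to)$, let $P$ consist of all positions, and use the usual definition of the dependence atom (see \cite{CIY}):
\[\dep(q)=\Big(\bigwedge_{i=1}^n(p_i\vvee\neg p_i)\Big)\to(q\vvee\neg q).\]
\end{itemize}
Put $M=|P|$, so that $M=n$ in the first case and $M=2^n$ in the second. In both cases $\dep(q)$ is a non-classical formula of size $O(n)$ that does not contain $\vee$. A team whose members have positions in $P$ satisfies $\dep(q)$ iff any two members with the same position agree on $q$. Let
\[\eta_1=\neg q_2\wedge\dep(q_1),\qquad\eta_2=\neg q_1\wedge\dep(q_2),\qquad\theta=\eta_1\vee\eta_2,\]
and let $z_0,z_1$ be two more variables.

\begin{thm}\label{three}
At least $2^{M-1}$ steps are needed to derive
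\begin{enumerate}[(i)]
\item $\theta\vee\bot\Rightarrow\theta$ in $\N^\to+\Split$;
\item $(\eta_1\vee\eta_2)\vee z_0\Rightarrow\eta_1\vee(\eta_2\vee z_0)$ in $\N^\to+\Split+\Unit$;
\item $\neg z_0\to(\theta\vvee\neg z_1)\Rightarrow(\neg z_0\to\theta)\vvee(\neg z_0\to\neg z_1)$ in $\N^\to$.
\end{enumerate}
\end{thm}
\begin{proof}
For $x\in P$, let $v_x$ be the valuation with position $x$ that makes all other variables false. Let $v_x^j$ differ from $v_x$ only in making $q_j$ true. For $f:P\to\{1,2\}$, put
\[t_f=\{v_x,v_x^{f(x)}:x\in P\}.\]
There is exactly one way to write $t_f=r\cup s$ with $r\models\eta_1$ and $s\models\eta_2$. If $f(x)=1$, then $v_x^1$ cannot be in $s$, so it is in $r$, and $\dep(q_1)$ keeps $v_x$ out of $r$. If $f(x)=2$, then symmetrically $v_x^2$ lies only in $s$ and $v_x$ only in $r$. These choices do satisfy $\eta_1$ and $\eta_2$. Note that $r$ determines $f$, since $f(x)=2$ iff $v_x\in r$.

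Suppose that $\D$ derives one of the sequents in fewer than $2^{M-1}$ steps. Let $\CC$ consist of the sets $\|\alpha\|$ and $\|\neg\alpha\|$ for $\alpha\in A(\D)\cup\{z_0\}$. Then $|\CC|<2^M$. For each $C\in\CC$, there is at most one $f$ with $t_f\cap C\models\eta_1$ and $t_f\setminus C\models\eta_2$. We can therefore fix $t=t_f$ such that
\begin{equation}\label{miss}
t\models\theta,\text{ but there is no }C\in\CC\text{ with }t\cap C\models\eta_1\text{ and }t\setminus C\models\eta_2.
\end{equation}
Since $t\models\neg z_0$, the pairs $(t\cap C,t\setminus C)$ include $(t,\emptyset)$ and $(\emptyset,t)$.

The {\em standard frame} on a team $T$ has the subteams of $T$ as worlds, ordered by inclusion. The splits of $u$ are all pairs with union $u$, so forcing is satisfaction. In each case we modify a standard frame at its top. The result will split along $A(\D)$ and refute the sequent, contrary to Lemma \ref{sound}.

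(i) Add to the standard frame on $t$ a new top world $g$ with team $t$. Its splits are $(g,\emptyset)$, $(\emptyset,g)$, and the pairs $(t\cap C,t\setminus C)$ of old worlds for $C\in\CC$. Conditions (F1)--(F3) are clear. For (F4) at an old world $u\le g$, intersect both teams of the split with $u$. Condition (S) holds at $g$ with $w'=g$ if $t\models\alpha$, and with $w'=t\cap\|\alpha\|$ otherwise. The split $(t,\emptyset)$ witnesses $\theta\vee\bot$ at $g$. But $g\nVdash\theta$, by (\ref{miss}) and Lemma \ref{basic}(ii).

(ii) Let $v'$ be a valuation making $z_0$ true, and let $T=t\cup\{v'\}$. In the standard frame on $T$, delete all splits of the world $T$ except $(T,\emptyset)$, $(\emptyset,T)$ and $(T\cap C,T\setminus C)$ for $C\in\CC$. This is a frame satisfying (S) and (U). The split $(t,\{v'\})$ remains, and it witnesses $\theta\vee z_0$ at $T$.

Suppose that a split $(r,s)$ of $T$ witnesses $\eta_1\vee(\eta_2\vee z_0)$. Then $r\models\eta_1$, and $s$ is the union of a team satisfying $\eta_2$ and a subteam of $\{v'\}$. Hence $r\cap t\models\eta_1$ and $s\cap t\models\eta_2$. But $(r\cap t,s\cap t)$ has the form $(t\cap C,t\setminus C)$ with $C\in\CC$, contradicting (\ref{miss}).

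(iii) Let $v'$ be as in (ii), and obtain $v''$ from a member of $t$ by making $z_1$ true. Then $t\cup\{v''\}\models\theta$, since $z_1$ does not occur in $\theta$. Put $T=t\cup\{v',v''\}$, and add two worlds to the standard frame on $T$. The first is the world $g$ from (i), placed above the subteams of $t$ and below no old world. The second is a top world $h$ with team $T$ and splits $(h,\emptyset)$, $(\emptyset,h)$ and $(T\cap C,T\setminus C)$ for $C\in\CC$. Condition (F4) holds for $g\le h$, because each split of $h$ lies above the corresponding split of $g$.

The worlds forcing $\neg z_0$ are $g$, which forces $\neg z_1$, and the subteams of $t\cup\{v''\}$, which force $\theta$. So $h$ forces the antecedent. It does not force the conclusion, because $g\nVdash\theta$ and $\{v''\}\nVdash\neg z_1$.
\qed\end{proof}

All three sequents have size $O(n)$, so this gives the lower bounds in the table. For $M=2^n$, the proof also shows what a derivation has to contain. Every non-constant truth function of $p_1,\dots,p_n$, or its negation, is defined by some member of $A(\D)$ once the other variables are set to false. Moreover, by Lemma \ref{basic}(ii), the bounds survive if we add as axioms all valid sequents without non-classical local disjunctions. These include all validities of classical logic and of inquisitive logic.

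\section{Upper bounds via normal form and Harrop formulas}

To see that Theorem \ref{three} is optimal, we count the steps in the completeness proof of \cite{Ciardelli,CIY,Yang}. Nested implications make the usual normal form grow too fast, so we merge equivalent disjuncts along the way.

\begin{prop}\label{upper}
A valid sequent $\phi\Rightarrow\psi$ of size $n$ has a derivation of length $2^{2^{O(n)}}$ in $\N^\to$. If it is implication-free, it has one of length $2^{O(n)}$ in $\N$.
\end{prop}
\begin{proof}
We work with teams $t\subseteq2^V$, where $V$ is the set of variables of the sequent, and write $\overline t=2^V\setminus t$. Let $\chi_t$ be a classical formula in disjunctive normal form that is true exactly on $t$. The system $\N$ contains classical natural deduction. Hence each valid classical sequent used below has a truth-table derivation of length $2^{O(n)}$.

To each subformula $\sigma$ we assign a nonempty set $R(\sigma)$ of teams. Put $R(p)=\{\|p\|\}$, $R(\bot)=\{\emptyset\}$ and $R(\sigma\vvee\tau)=R(\sigma)\cup R(\tau)$. Let $R(\sigma\wedge\tau)$ and $R(\sigma\vee\tau)$ consist of the teams $s\cap t$ and $s\cup t$, respectively, for $s\in R(\sigma)$ and $t\in R(\tau)$. If $R(\sigma)=\{s_1,\dots,s_k\}$, put $R(\sigma\to\tau)=R_k$, where
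\[R_0=\{2^V\},\qquad R_j=\{u\cap(\overline{s_j}\cup t):u\in R_{j-1},\ t\in R(\tau)\}.\]
We treat $\neg\sigma$ as $\sigma\to\bot$, with the rules for $\neg$ in place of those for $\to$. In that case every $R_j$ is a singleton. All these sets have at most $K$ members, where $K=2^n$ in the implication-free case and $K=2^{2^n}$ in general. We derive
\[\text{(a)}\ \ \sigma\Rightarrow\bigvvee_{t\in R(\sigma)}\chi_t\qquad\text{and}\qquad\text{(b)}\ \ \chi_t\Rightarrow\sigma\ \text{ for each }t\in R(\sigma)\]
by induction on $\sigma$, with $(K2^n)^{O(1)}$ new steps for each subformula.

The cases of $p$, $\bot$, $\wedge$ and $\vvee$ need only classical sequents and the rules for $\wedge$ and $\vvee$. For $\vee$, we use $\mathsf{Mon}$, $\mathsf{Com}$ and the classical equivalence of $\chi_s\vee\chi_t$ with $\chi_{s\cup t}$, together with $O(K^2)$ applications of $\mathsf{Dis}$ for (a).

Consider $\sigma\to\tau$. If $u\in R_k$, then each $u\cap s_j$ is contained in some $t\in R(\tau)$. So $\chi_u,\chi_{s_j}\Rightarrow\tau$ follows from (b) for $\tau$. With (a) for $\sigma$ we get $\chi_u,\sigma\Rightarrow\tau$, and hence (b). For (a), assume $\sigma\to\tau$. From the tautology $\chi_{s_j}\vee\neg\chi_{s_j}$, the induction hypothesis and $\mathsf{Mon}$ give $(\bigvvee_{t\in R(\tau)}\chi_t)\vee\neg\chi_{s_j}$. Then $\mathsf{Com}$ and $\mathsf{Dis}$ give $\bigvvee_{t\in R(\tau)}(\neg\chi_{s_j}\vee\chi_t)$. With this formula we pass from $\bigvvee_{u\in R_{j-1}}\chi_u$ to $\bigvvee_{u\in R_j}\chi_u$ by distinguishing at most $K^2$ cases. Doing so for $j=1,\dots,k$ gives (a).

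Finally, by soundness and $\phi\models\psi$, every $s\in R(\phi)$ is contained in some $t\in R(\psi)$. Combine (a) for $\phi$, the classical sequents $\chi_s\Rightarrow\chi_t$, and (b) for $\psi$.
\qed\end{proof}

Some derivable rules are much cheaper. Following \cite{Yang}, call a formula {\em Harrop} if it is built by $\wedge$ and $\vee$ from variables, $\bot$ and arbitrary negations. The {\em Harrop rules} are $\mathsf{RAA}$ and ${\vee}\mathsf{E}$ with a Harrop formula $\delta$ in place of $\alpha$.

\begin{lem}\label{harrop}
In $\N$ and in $\N^\to$, an application of a Harrop rule with conclusion $\delta$ can be replaced by $O(|\delta|)$ steps.
\end{lem}
\begin{proof}
Let $\phi^c$ be the classical formula obtained from $\phi$ by replacing each $\vvee$ by $\vee$ and each $\psi\to\chi$ by $\neg(\psi\wedge\neg\chi)$. Each of the following pairs is interderivable in a constant number of steps:
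\[
\begin{array}{l@{\qquad}l}
\neg(\psi\vee\chi)\ \text{ and }\ \neg\psi\wedge\neg\chi, & \neg(\psi\wedge\chi)\ \text{ and }\ \neg(\neg\neg\psi\wedge\neg\neg\chi),\\
\neg(\psi\vvee\chi)\ \text{ and }\ \neg\psi\wedge\neg\chi, & \neg(\psi\to\chi)\ \text{ and }\ \neg\neg(\psi\wedge\neg\chi).
\end{array}
\]
The pair for $\vee$ uses ${\vee}\mathsf{I}$, $\mathsf{Com}$, and ${\vee}\mathsf{E}$ with conclusion $\bot$. The other three are intuitionistic equivalences. Also, $\neg$, $\wedge$ and $\vee$ preserve interderivability at the cost of a constant number of steps. By induction, $\neg\phi$ and $\neg\phi^c$ are interderivable in $O(|\phi|)$ steps, and hence $\delta$ and $\delta^c$ are interderivable in $O(|\delta|)$ steps. Now apply the original rule with $\delta^c$.
\qed\end{proof}

\section{Cheap laws and expensive laws}

A {\em schema} is built like a formula of $\PL(\vvee)$, from propositional variables $a_1,a_2,\dots$ and {\em metavariables} $X_1,X_2,\dots$. A {\em law} is a sequent $\gamma\Rightarrow\tau$ of schemata; in particular, it contains no implication. An {\em instance} is obtained by substituting classical formulas for the variables and arbitrary formulas for the metavariables. The law is {\em sound} if all its instances are valid. For example, $\Unit$ and $\Ass$ can be read as sound laws.

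Throughout this section, $\Sy$ is either $\N$ or $\N+\Unit$, and $\Sy^\to$ is $\Sy$ with ${\to}\mathsf{I}$ and ${\to}\mathsf{E}$. A {\em uniform derivation} in $\Sy$ is a derivation made of schemata that uses the rules of $\Sy$ and the Harrop rules. Here $\neg X_i$ is Harrop, but $X_i$ is neither Harrop nor classical. We write $\Gamma\vdash\sigma$ if $\Gamma\Rightarrow\sigma$ has a uniform derivation.

The {\em cost} of a sound law in a system is the least function $c$ such that every instance of size at most $n$ in the language of the system has a derivation of length at most $c(n)$.

\begin{thm}[Dichotomy]\label{dichotomy}
Let $\lambda$ be a sound law.
\begin{enumerate}[(i)]
\item If $\lambda$ has a uniform derivation in $\Sy$, then its cost is $O(n)$ in $\Sy$ and in $\Sy^\to$.
\item Otherwise, its cost is $2^{\Theta(n)}$ in $\Sy$, and $2^{2^{\Theta(n)}}$ in $\Sy^\to$ and in $\Sy^\to+\Split$.
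\end{enumerate}
It is decidable whether a law has a uniform derivation in $\Sy$.
\end{thm}

The main work is the lower bound in (ii). We shall define a sequence of instances of a law and show that a short derivation of one of them yields a uniform derivation.

Fix a law $\gamma\Rightarrow\tau$ whose {\em letters} are among $a_1,\dots,a_l,X_1,\dots,X_k$, where $k\ge1$, and put $m=|\tau|$. Until the final proof, we assume that $\gamma$ is {\em reduced}, meaning that $\vvee$ occurs in it only under negations.

\subsection{Types and hard instances}

A {\em type} $e$ assigns a truth value to each letter. Types satisfy schemata in the classical way, with both disjunctions read as ``or''. Let $\delta_e$ be the conjunction, over all letters $Y$, of $\neg\neg Y$ if $e$ makes $Y$ true and of $\neg Y$ otherwise. For a set $E$ of types, let $\delta_E=\bigvee_{e\in E}\delta_e$, with $\delta_\emptyset=\bot$. This is a Harrop schema satisfied by exactly the types in $E$.

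\begin{lem}\label{types}
If $\delta$ is a Harrop schema and every type satisfying $\Gamma$ satisfies $\delta$, then $\Gamma\vdash\delta$.
\end{lem}
\begin{proof}
This is the usual truth-table argument. By induction on $\sigma$, using the equivalences in the proof of Lemma \ref{harrop}, we have $\delta_e\vdash\neg\neg\sigma$ if $e$ satisfies $\sigma$, and $\delta_e\vdash\neg\sigma$ otherwise. Hence $\Gamma,\neg\delta,\delta_e\vdash\bot$ for every $e$. From $\Delta,\neg Y\vdash\bot$ and $\Delta,\neg\neg Y\vdash\bot$ one obtains $\Delta\vdash\bot$. Removing the letters one at a time gives $\Gamma,\neg\delta\vdash\bot$, and the Harrop rule $\mathsf{RAA}$ applies.
\qed\end{proof}

A {\em cube} in $Q^k$ is a product of $k$ two-element subsets of $Q$. We use a standard fact of Ramsey theory: for all $k$ and $c$, if $Q$ is large enough, then every colouring of $Q^k$ with $c$ colours has a monochromatic cube.\footnote{For $k=1$ this is the pigeonhole principle. If $Q_0\subseteq Q$ is large enough for $k$, then among $c^{|Q_0|^k}+1$ values of a further coordinate, two induce the same colouring of $Q_0^k$. This gives the claim for $k+1$.} Fix $\ell$ such that $Q=\{0,1\}^\ell$ is large enough for $c=2^m$, and put $\varepsilon=|Q|^{-2k}$. These constants depend only on the law.

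Let $n$, $P$, $M$ and $\dep$ be as in Section \ref{sec:three}, in either of the two versions. Take new variables $b_i$ and $y_{ij}$ for $i\le k$ and $j\le\ell$, and put
\[\kappa_i=\bigwedge_{j\le\ell}\dep(y_{ij}),\qquad X_i^*=b_i\wedge(\kappa_i\vee\kappa_i).\]
Let $\sigma^*$ result from a schema $\sigma$ by substituting $X_i^*$ for each $X_i$. The instance $\gamma^*\Rightarrow\tau^*$ has size $O(n)$.

A type $e$, a position $x\in P$ and a tuple $y=(y_1,\dots,y_k)\in Q^k$ determine a valuation $(e,x,y)$. It has position $x$, gives $a_j$ and $b_i$ the values $e(a_j)$ and $e(X_i)$, gives $y_{i1},\dots,y_{i\ell}$ the bits of $y_i$, and makes all other variables false. Since singletons satisfy $\kappa_i$, we have
\begin{equation}\label{single}
\{(e,x,y)\}\models\sigma^*\iff e\text{ satisfies }\sigma.
\end{equation}

Now let $\D$ be a derivation of $\gamma^*\Rightarrow\tau^*$ in $\Sy^\to+\Split$, let $A=A(\D)\cup\{\bot\}$, and assume that
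\begin{equation}\label{short}
2^{k+l}\,|A|^m<\exp(\varepsilon M).
\end{equation}

\begin{lem}\label{cubes}
There are cubes $B_x$, for $x\in P$, with the following property. For every type $e$ and all $\alpha_1,\dots,\alpha_m\in A$, there is $x\in P$ such that each $\alpha_j$ has a constant truth value on $\{e\}\times\{x\}\times B_x$.
\end{lem}
\begin{proof}
Choose the cubes independently and uniformly at random. Fix $e$ and $\alpha_1,\dots,\alpha_m$. For each $x$, colour $y\in Q^k$ by the truth values of these formulas at $(e,x,y)$. There are at most $|Q|^{2k}$ cubes, and one of them is monochromatic. The probability that no $B_x$ is monochromatic for its colouring is therefore at most $(1-\varepsilon)^M\le\exp(-\varepsilon M)$. By (\ref{short}), the sum of these probabilities over all $e,\alpha_1,\dots,\alpha_m$ is less than $1$.
\qed\end{proof}

Fix such cubes $B_x=\prod_{i\le k}\{c_{x,i},d_{x,i}\}$. Call the sets $\{e\}\times\{x\}\times B_x$ {\em blocks}, let $T$ be their union, and put
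\[H_i=\{(e,x,y)\in T:y_i=c_{x,i}\}.\]
Both $H_i$ and $T\setminus H_i$ satisfy $\kappa_i$. In our frame, a world will be allowed to split by $H_i$ when it assumes $X_i$.

For $I\subseteq\{1,\dots,k\}$, an {\em $I$-face of type $e$} is a nonempty subset of a block $\{e\}\times\{x\}\times B_x$ obtained by fixing the coordinates $y_i$ with $i\notin I$. If $i\in I$, then an $I$-face does not satisfy $\kappa_i$. If $i\notin I$, then it lies inside $H_i$ or outside $H_i$.

We say that $u\subseteq T$ is {\em $(j,I)$-large at $e$} if, for every set of at most $j$ formulas from $A$, the team $u$ contains an $I$-face of type $e$ on which each of these formulas is constant. By Lemma \ref{cubes}, $T$ is $(m,I)$-large at every type, for every $I$. Largeness is preserved when $j$ or $I$ is made smaller. It depends only on the members of $u$ of type $e$, and it implies that there is such a member.

\subsection{The frame}

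Let $\mathit{Sub}$ be the set of subschemata of $\gamma$ that have an occurrence not under a negation. Since $\gamma$ is reduced, none of them has main connective $\vvee$. For $u\subseteq T$, let $u|\sigma$ consist of the members of $u$ whose type satisfies $\sigma$.

Consider pairs $(\Gamma,u)$ with $\Gamma\subseteq\mathit{Sub}$, $u\subseteq T$, and $u|\sigma=u$ for all $\sigma\in\Gamma$. Such a pair is a {\em world} if it meets the following closure conditions, of which the second is imposed only when $\Sy$ contains $\Unit$:
\begin{enumerate}[(C1)]
\item if $\rho\wedge\pi\in\Gamma$, then $\rho,\pi\in\Gamma$;
\item if $\rho\vee\pi$ or $\pi\vee\rho$ is in $\Gamma$ and $u|\pi=\emptyset$, then $\rho\in\Gamma$.
\end{enumerate}
The team of $(\Gamma,u)$ is $u$, and $(\Gamma',u')\le(\Gamma,u)$ means that $\Gamma\subseteq\Gamma'$ and $u'\subseteq u$.

For any pair $(\Gamma,u)$ as above, closing $\Gamma$ under the conditions adds only schemata satisfied by all types in $u$. It thus gives a world, which we denote by $[\Gamma,u]$. A set that is closed for a subteam of $u$ is closed for $u$, and so
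\begin{equation}\label{mono}
\Gamma\subseteq\Gamma'\text{ and }u'\subseteq u\quad\text{imply}\quad[\Gamma',u']\le[\Gamma,u].
\end{equation}
The splits of a world $(\Gamma,u)$ are the following pairs and their reversals:
\begin{enumerate}[(a)]
\item $([\Gamma,u\cap C],[\Gamma,u\setminus C])$, where $C=\|\alpha\|$ with $\alpha\in A$, or $C=H_i$ with $X_i\in\Gamma$;
\item $([\Gamma\cup\{\rho\},u|\rho],[\Gamma\cup\{\pi\},u|\pi])$, where $\rho\vee\pi\in\Gamma$.
\end{enumerate}

\begin{lem}\label{frame}
This is a frame. It splits along every member of $A$ and satisfies (S). It satisfies (U) if $\Sy$ contains $\Unit$. Moreover, $(\Gamma,u)\Vdash\sigma^*$ for every world $(\Gamma,u)$ and every $\sigma\in\Gamma$.
\end{lem}
\begin{proof}
The worlds $[\Gamma,u']$ with $u'\subseteq u$ give (F1). Condition (F2) holds because $u=u|\rho\cup u|\pi$ when $\rho\vee\pi\in\Gamma$. For (F3), take $\alpha=\bot$ in (a) and reverse the pair. A set $C$ or schema $\rho\vee\pi$ that defines a split of a world also defines a split of every lower world, so (\ref{mono}) gives (F4).

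The frame splits along $A$ by (a). By (\ref{mono}), the world $[\Gamma,u\cap\|\alpha\|]$ is as required in (S). Condition (U) is immediate for splits of kind (a), and it follows from (C2) for those of kind (b).

We prove the last claim by induction on $\sigma$, for all worlds at once. If $\sigma$ is a variable, $\bot$ or a negation, it follows from $u|\sigma=u$, (\ref{single}) and Lemma \ref{basic}(ii). If $\sigma=X_i$, then $u\models b_i$, and the split given by $H_i$ witnesses $\kappa_i\vee\kappa_i$. For a conjunction use (C1), and for a local disjunction use the split (b).
\qed\end{proof}

We need two more properties of the frame: splits preserve largeness on one side, and closure can be carried out in a uniform derivation.

\begin{lem}\label{aux}
\begin{enumerate}[(i)]
\item Let $(r,s)$ be a split of $(\Gamma,u)$, and let $I=\{i:X_i\notin\Gamma\}$. If $u$ is $(j_1+j_2+1,I)$-large at $e$, then $t_r$ is $(j_1,I)$-large at $e$ or $t_s$ is $(j_2,I)$-large at $e$.
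\item Let $[\Gamma,u]=(\Gamma',u)$, and let every type in $E$ occur in $u$. If $\Gamma',\delta_E\vdash\sigma$, then $\Gamma,\delta_E\vdash\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) For a split of kind (b), the type $e$ satisfies $\rho$ or $\pi$, so one side contains all members of $u$ of type $e$. For a split of kind (a), suppose that both conclusions fail. Collect the at most $j_1+j_2$ formulas that show this, and add $\alpha$ if $C=\|\alpha\|$. The team $u$ contains an $I$-face of type $e$ on which all these formulas are constant. This face lies inside $C$ or outside $C$; if $C=H_i$, this is because $i\notin I$. It is thus contained in $t_r$ or in $t_s$, a contradiction.

(ii) We derive the members of $\Gamma'$ from $\Gamma,\delta_E$ in the order in which they are added. For (C1), use ${\wedge}\mathsf{E}$. For (C2), no type in $E$ satisfies $\pi$, so $\delta_E,\pi\vdash\bot$ by Lemma \ref{types}. Then $\mathsf{Mon}$ and $\mathsf{Com}$ turn the disjunction into $\rho\vee\bot$, and $\Unit$ gives $\rho$.
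\qed\end{proof}

\subsection{From short derivations to uniform ones}

The key lemma says that a world with a large team forces $\sigma^*$ only if there is a uniform derivation to account for it.

\begin{lem}\label{key}
Let $\sigma$ be a subschema of $\tau$, let $w=(\Gamma,u)$ be a world, and let $I=\{i:X_i\notin\Gamma\}$. Let $E$ be a set of types at each of which $u$ is $(|\sigma|,I)$-large. If $w\Vdash\sigma^*$, then $\Gamma,\delta_E\vdash\sigma$.
\end{lem}
\begin{proof}
We use induction on $\sigma$. If $E=\emptyset$, then $\delta_E=\bot$ and we are done. So let $E\ne\emptyset$, and recall that every type in $E$ occurs in $u$.

If $\sigma$ is classical or a negation, then $u\models\sigma^*$ by Lemma \ref{basic}(ii). By (\ref{single}), every type in $E$ satisfies $\sigma$. Since $\sigma$ is Harrop, Lemma \ref{types} gives $\delta_E\vdash\sigma$.

If $\sigma=X_i$, then some split of $w$ witnesses the non-classical formula $\kappa_i\vee\kappa_i$. Both of its teams satisfy $\kappa_i$, by Lemma \ref{basic}(ii). By Lemma \ref{aux}(i) with $j_1=j_2=0$, one of them contains an $I$-face, which then satisfies $\kappa_i$ as well. Hence $i\notin I$, that is, $X_i\in\Gamma$.

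The cases of $\wedge$ and $\vvee$ follow from the induction hypothesis at $w$ and the introduction rules.

Finally, let $\sigma=\sigma_1\vee\sigma_2$ be non-classical. Then so is $\sigma^*$, and $w$ has a split $(w_1,w_2)$ with $w_h\Vdash\sigma_h^*$ for $h=1,2$. Passing from $w$ to $w_h$ can only make $I$ smaller. Thus the induction hypothesis applies at $w_h$ to any set of types at which its team is $(|\sigma_h|,I)$-large.

Suppose that the split is of kind (a). By Lemma \ref{aux}(i), we can write $E=E_1\cup E_2$, where the team of $w_h$ is $(|\sigma_h|,I)$-large at every type in $E_h$. The induction hypothesis and Lemma \ref{aux}(ii) give $\Gamma,\delta_{E_h}\vdash\sigma_h$. By Lemma \ref{types}, $\delta_E\vdash\delta_{E_1}\vee\delta_{E_2}$. Replacing both disjuncts by means of $\mathsf{Mon}$ and $\mathsf{Com}$ yields $\Gamma,\delta_E\vdash\sigma_1\vee\sigma_2$.

Suppose that the split is of kind (b). Then $w_h=[\Gamma\cup\{\rho_h\},u|\rho_h]$, where $\rho_1\vee\rho_2$ or $\rho_2\vee\rho_1$ is in $\Gamma$. Let $E_h$ consist of the types in $E$ that satisfy $\rho_h$. The team $u|\rho_h$ contains all members of $u$ of these types, so it is $(|\sigma_h|,I)$-large at them. The induction hypothesis and Lemma \ref{aux}(ii) give $\Gamma,\rho_h,\delta_{E_h}\vdash\sigma_h$. By Lemma \ref{types}, $\delta_E,\rho_h\vdash\delta_{E_h}$. Hence $\Gamma,\delta_E,\rho_h\vdash\sigma_h$, and we again replace both disjuncts, this time in $\rho_1\vee\rho_2$.
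\qed\end{proof}

\begin{lem}\label{extract}
If $\gamma$ is reduced and some derivation of $\gamma^*\Rightarrow\tau^*$ in $\Sy^\to+\Split$ satisfies (\ref{short}), then $\gamma\vdash\tau$. The number of symbols in the uniform derivation is bounded by a computable function of the law.
\end{lem}
\begin{proof}
Let $w=[\{\gamma\},T|\gamma]$, and let $E$ be the set of types satisfying $\gamma$. By Lemma \ref{frame} we have $w\Vdash\gamma^*$, and so $w\Vdash\tau^*$ by Lemma \ref{sound}. The team $T|\gamma$ is $(m,I)$-large at every type in $E$, for every $I$. Lemmas \ref{key} and \ref{aux}(ii) give $\gamma,\delta_E\vdash\tau$, and Lemma \ref{types} gives $\gamma\vdash\delta_E$.

This derivation was built by recursion on $\tau$. Each stage adds a bounded number of inferences, closure derivations as in Lemma \ref{aux}(ii), and truth-table derivations as in Lemma \ref{types}. Their sizes are bounded computably in terms of $|\gamma|$, $|\tau|$ and $k+l$, independently of $n$ and $\D$.
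\qed\end{proof}

\begin{proof}[of Theorem \ref{dichotomy}]
For (i), take a uniform derivation, and replace any letters not in $\lambda$ by $\bot$. Apply the substitution that defines an instance of size $n$. The result has a constant number of steps and formulas of size $O(n)$, and Harrop schemata have become Harrop formulas. Now use Lemma \ref{harrop}.

For (ii), the upper bounds come from Proposition \ref{upper}. For the lower bounds, let $\lambda$ be $\gamma_0\Rightarrow\tau$. By distributing $\wedge$ and $\vee$ over $\vvee$, we find reduced schemata $\gamma_1,\dots,\gamma_d$ such that $\gamma_0$ and $\gamma_1\vvee\dots\vvee\gamma_d$ are uniformly interderivable. This uses only $\mathsf{Dis}$, $\mathsf{Mon}$, $\mathsf{Com}$ and the rules for $\wedge$ and $\vvee$. Thus $\gamma_0\vdash\tau$ iff $\gamma_j\vdash\tau$ for all $j\ge1$.

Choose $j\ge1$ with $\gamma_j\nvdash\tau$, and define the substitution $*$ on all letters of $\lambda$. By Lemma \ref{extract}, every derivation of $\gamma_j^*\Rightarrow\tau^*$ in $\Sy^\to+\Split$ violates (\ref{short}), and so has length $2^{\Omega(M)}$. The same holds for $\gamma_0^*\Rightarrow\tau^*$, because $\gamma_j^*\Rightarrow\gamma_0^*$ takes a constant number of steps. This instance of $\lambda$ has size $O(n)$. It lies in $\PL(\vvee)$ for the version with $M=n$, and in $\PL(\vvee,\to)$ for the version with $M=2^n$. As cost is monotone in $n$, both lower bounds follow.

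For decidability, it suffices as above to consider $\gamma\Rightarrow\tau$ with $\gamma$ reduced. If this law has a uniform derivation, then by (i) its instance $\gamma^*\Rightarrow\tau^*$ has a derivation satisfying (\ref{short}) for large $n$. The law then has a uniform derivation within the bound of Lemma \ref{extract}, and we can search for one.
\qed\end{proof}

The restriction on the system $\Sy$ matters. With associativity, a law can be cheap for a different reason, namely by induction on the substituted formula.

\begin{prop}\label{withass}
In $\N+\Ass$, the law $X_1\vee\bot\Rightarrow X_1$ has cost $O(n)$, but it has no uniform derivation.
\end{prop}
\begin{proof}
We derive $\phi\vee\bot\Rightarrow\phi$ by induction on $\phi$, with a constant number of new steps each time. For variables and $\bot$, use ${\vee}\mathsf{E}$. For $\neg\psi$, assume $\psi$ and use ${\vee}\mathsf{E}$ with conclusion $\bot$. For $\wedge$, use $\mathsf{Mon}$, and for $\vvee$, use $\mathsf{Com}$ and $\mathsf{Dis}$, in each case followed by the induction hypothesis. For $\vee$, pass from $(\psi\vee\chi)\vee\bot$ to $\psi\vee(\chi\vee\bot)$ by $\Ass$, and replace $\chi\vee\bot$ by $\chi$.

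For the second claim, take the Heyting algebra $0<\frac12<1$. Interpret $\vvee$ as maximum and $x\vee y$ as $\neg\neg\max(x,y)$. Give propositional variables values in $\{0,1\}$, so that all Harrop schemata have values there. Call a sequent true if the minimum of its assumptions is at most its conclusion. Since $x\vee y$ is $0$ when $x=y=0$ and is $1$ otherwise, the rules of $\N$, the Harrop rules and $\Ass$ preserve truth. But $\frac12\vee0=1>\frac12$.
\qed\end{proof}

\section{Concluding remarks and further directions}

We have shown that dropping $\Ass$, $\Unit$ and $\Split$ leaves the derivable sequents unchanged but can lengthen derivations exponentially, and doubly exponentially when implication is present. In the simplified system, with or without $\Unit$, a sound implication-free law has either a uniform derivation or essentially the cost of the general normal form argument. Where the length of derivations matters, there is thus good reason to keep associativity as a primitive rule.

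We have proved no lower bound for systems that do keep it, such as those of \cite{YV,Ciardelli,CIY}. In a frame for $\Ass$, successive splits can be regrouped, so a small set of classical formulas may generate very many splits. Proposition \ref{withass} shows that a dichotomy for these systems would also need a different criterion. An unconditional exponential lower bound for $\N+\Ass$ seems to us the main question left open here.

Theorem \ref{dichotomy} allows implication in the instances but not in the law itself, and we treated $\Split$ separately. It would be interesting to know which costs occur among laws containing implication. One may also ask how the natural deduction systems compare in length with the recent deep inference and labelled calculi for these logics \cite{AIY,BGMY}.

\end{document}
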